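# A Planted Clique Barrier to Improving on Pairwise Curve Synchronization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Curves that share a shape but run on different clocks can be aligned two at a time or all at once. We ask how much is lost by the first approach. We consider $n$ curves, each measured at $m$ equally spaced times with Gaussian error, with linear spline warping functions, a common shape of integer Sobolev smoothness $\beta$, and amplitude variance of order at most $1/m$. The minimax rate for the squared misalignment left after registration is $\{\log m/(nm^2)\}^{2\beta/(4\beta+1)}+(\log m)/m$. A pairwise method attains, in polynomial time, the rate corresponding to $n=2$. Our main result assumes the partite planted clique conjecture. If $n$ grows like $m^\alpha$ with $0<\alpha<2/(12\beta+3)$, then no polynomial-time method improves on the pairwise rate by more than a power of $\log m$. A polynomial gap between such methods and the minimax rate persists for $\alpha<2/(8\beta+1)$. The proof turns a graph into a sample of warped curves, one curve at a time. Under the same conjecture, it also establishes a computational barrier in multireference alignment.

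*Some key words:* Average-case reduction; Curve registration; Functional data analysis; Minimax rate; Multireference alignment; Time warping.

## 1. INTRODUCTION

In many samples of curves, the same features appear in every subject but at different times. Registration removes these differences in timing before the curves are compared. The common shape is unknown, so there is no given target to which a curve can be aligned. Landmark registration (Kneip & Gasser, 1992) relies on features that are visible in each curve. The Procrustes method (Ramsay & Li, 1998) and the methods of Gervini & Gasser (2004, 2005) learn the shape from the whole sample, at the cost of a large nonconvex optimization.

Tang & Müller (2008) proposed to align the curves in pairs and to assemble individual warping functions from the results. For twice differentiable curves with negligible amplitude variation and penalty, they gave an error bound of order $m^{-1/5}$, where $m$ is the number of measurements per curve. Their method was competitive in simulations with methods that use all curves together. It nevertheless has an apparent weakness: a feature too faint to be matched between two noisy curves might be matched with the help of many. Whether a feasible method can exploit this is the question studied here.

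Later theory for registration includes minimax rates for the mean of shifted curves (Bigot & Gendre, 2013), minimax tests of equality up to a shift (Collier, 2012), and conditions for identifiability (Chakraborty & Panaretos, 2021). These results place no limit on computation. For cyclically shifted vectors, Bandeira et al. (2014) showed that optimizing the joint alignment criterion is hard in the worst case, which does not imply hardness for data drawn from the model. Romanov et al. (2021) observed that two vectors can be aligned only at much lower noise than many, and used an exponential-time estimator for many. Evidence based on low-degree polynomials is available for synchronization with independent noise on each pair (Kireeva et al., 2024; Li, 2026). Closest in spirit is the work of Even & Ganassali (2025), whose low-degree bounds suggest that aligning many Gaussian graphs is no easier than aligning two.

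Here we show that joint registration has a strictly better minimax rate than registration of two curves. We then show that this gain is computationally out of reach, provided that the partite planted clique conjecture holds and the number of curves is a sufficiently small power of $m$. In that regime, pairwise synchronization has the optimal error exponent among all polynomial-time methods. To our knowledge, this is the first such reduction for curve registration or for multireference alignment.

## 2. MODELS AND METHODS

### 2.1. Time-warped functional data

We use the model of Tang & Müller (2008) on $[0,1]$. For $i=1,\dots,n$ and $t_j=j/m$, $j=1,\dots,m$, the observations are

$$y_{ij}=X_i\{h_i^{-1}(t_j)\}+\epsilon_{ij},\qquad X_i(t)=\mu(t)+\delta Z_i(t). \tag{1}$$

Fix integers $\beta\ge1$ and $p\ge2$, and constants $M>0$, $\sigma>0$ and $\omega>1$.

*Assumption 1.* The $\epsilon_{ij}$ are $N(0,\sigma^2)$. The $Z_i$ are copies of a continuous process $Z$ with $E\{Z(t)\}=0$ and $E\{Z(t)^2\}\le1$. All the $\epsilon_{ij}$, $Z_i$ and $h_i$ are independent.

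*Assumption 2.* The derivative $\mu^{(\beta-1)}$ is absolutely continuous, and $\sum_{j=0}^\beta\int_0^1\{\mu^{(j)}(t)\}^2dt\le M^2$.

*Assumption 3.* The $h_i$ are identically distributed linear splines with knots $a_j=j/(p+1)$, $j=1,\dots,p$, and slopes in $[1/\omega,\omega]$. They satisfy $h_i(0)=0$, $h_i(1)=1$ and $E\{h_i(t)\}=t$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta,p,M,\sigma$ and $\omega$.

### 2.2. Measuring misalignment

A registration method is a possibly randomized rule that returns increasing homeomorphisms $\hat h_1,\dots,\hat h_n$ of $[0,1]$. It thereby estimates the pairwise warping function $g_{ik}=h_i\circ h_k^{-1}$ by $\hat g_{ik}=\hat h_i\circ\hat h_k^{-1}$. With $f_i=\mu\circ h_i^{-1}$, the misalignment left by the method is

$$\Delta=\frac1{n(n-1)}\sum_{i\ne k}\int_0^1[f_i\{\hat g_{ik}(t)\}-f_k(t)]^2\,dt. \tag{2}$$

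The summand is the noise-free criterion $C_\mu$ of Tang & Müller (2008, Lemma A2). It vanishes at $\hat g_{ik}=g_{ik}$ and is unaffected by a common change of time scale. It also remains meaningful when $\mu$ has flat stretches, on which the warping functions cannot be identified.

The risk $\mathcal R$ of a method is the supremum of $E(\Delta)$ over all distributions that satisfy Assumptions 1–3, for a given $\delta\ge0$.

### 2.3. Pairwise and joint warping

Let $\mathcal W_m$ consist of the linear splines with knots $a_j$ that fix $0$ and $1$, have slopes in $[1/(2\omega),2\omega]$, and take values at the knots that are multiples of $1/m$. It has at most $m^p$ elements. For a multiple $N$ of $p+1$, let $\mathcal S_N$ be the space of functions that are polynomials of degree less than $\beta$ on each interval $((l-1)/N,l/N]$.

For a set $I$ of $q$ curves, define

$$(\hat u_i)_{i\in I}=\mathop{\arg\min}_{u\in\mathcal W_m^q}\ \min_{\nu\in\mathcal S_N}\sum_{i\in I}\sum_{j=1}^m[y_{ij}-\nu\{u_i^{-1}(t_j)\}]^2, \tag{3}$$

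where $N$ is the least multiple of $p+1$ exceeding $\min\{(qm^2/\log m)^{1/(4\beta+1)},m^{1/(2\beta)}\}$.

The *joint estimator* applies (3) to all $n$ curves and takes $\hat h_i=\hat u_i$. It is the global optimum of a Procrustes-type criterion. An exhaustive search for it involves up to $m^{pn}$ linear least squares fits.

The *pairwise estimator* applies (3) to $I=\{1,i\}$ for each $i\ge2$, and records $\tilde g_i=\hat u_i\circ\hat u_1^{-1}$ from that fit. With $\tilde g_1$ the identity, it returns

$$\hat h_k^{-1}=\frac1n\sum_{i=1}^n\tilde g_i\circ\tilde g_k^{-1},\qquad k=1,\dots,n. \tag{4}$$

This is the averaging step of Tang & Müller (2008). The first step differs from theirs in that a common shape is fitted to each pair, and only $n-1$ pairs are used. At most $nm^{2p}$ linear least squares fits are needed.

### 2.4. Estimation

Write

$$r(n,m)=\left(\frac{\log m}{nm^2}\right)^{2\beta/(4\beta+1)}+\frac{\log m}{m}.$$

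**Theorem 1.** *Under Assumptions 1–3, the following hold for all sufficiently large $m$, uniformly in $n\ge2$ and $\delta\ge0$.*

*(i) Every registration method has $\mathcal R\ge c\,r(n,m)$.*

*(ii) The joint estimator has $\mathcal R\le C\{r(n,m)+\delta^2\}$.*

*(iii) The pairwise estimator has $\mathcal R\le C\{r(2,m)+\delta^2\}$.*

When $\delta^2=O(1/m)$, the minimax rate is therefore $r(n,m)$. Until the second term takes over, aligning $n$ curves jointly is worth as much as multiplying the number of measurements on each curve by a factor of order $n^{1/2}$. The exponent in $r(2,m)$ is familiar from nonparametric testing (Ingster & Suslina, 2003), and Collier (2012) obtained the corresponding rate for testing whether two curves differ by a shift.

## 3. COMPUTATIONAL LIMITS

### 3.1. Polynomial-time registration

A method runs in polynomial time if it can be fitted, and each $\hat g_{ik}$ evaluated at a given point, in a number of steps polynomial in $n$ and $m$. As is customary for reductions between continuous statistical problems, we ignore rounding. Arithmetic operations, comparisons, exponentials, logarithms and draws from explicit univariate densities count as single steps, both for registration methods and for the tests below.

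Consider a graph whose vertices are divided into known parts $V_1,\dots,V_n$, each of size $K$. Under $H_0$, vertices in different parts are joined independently with probability $1/2$. Under $H_1$, a vertex $v_i^*$ is also drawn uniformly from each $V_i$, and all edges among $v_1^*,\dots,v_n^*$ are added.

*Assumption 4.* Let $\eta>0$ and $K=\lceil n^{1+\eta}\rceil$. For every randomized test of $H_0$ against $H_1$ that runs in time polynomial in $n$, the sum of the two error probabilities has a positive limit inferior as $n\to\infty$.

This is the partite planted clique conjecture of Brennan & Bresler (2020, Conjecture 2.3), restricted to cliques that are polynomially smaller than the square root of the number of vertices. It is unproved. The reduction given below does not depend on it: any method that violates the following bounds yields a test that refutes the conjecture.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and let $m,n\to\infty$ with $\log n/\log m\to\alpha$. For any $\delta\ge0$, every polynomial-time registration method satisfies the following.*

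*(i) If $0<\alpha<2/(12\beta+3)$, then*

$$\liminf\ m^{4\beta/(4\beta+1)}(\log m)^2\,\mathcal R>0.$$

*(ii) If $2/(12\beta+3)\le\alpha<2/(8\beta+1)$, then*

$$\liminf\ \frac{\log\mathcal R}{\log m}\ge-\frac{\beta(2+3\alpha)}{2\beta+1}.$$

**Corollary 1.** *In the setting of Theorem 2, let $\delta^2=O(1/m)$. If $0<\alpha<2/(8\beta+1)$, the joint estimator has risk $m^{-2\beta(2+\alpha)/(4\beta+1)+o(1)}$, and the risk of every polynomial-time method is larger by at least a positive power of $m$. If $0<\alpha<2/(12\beta+3)$, the best risk attainable in polynomial time is $m^{-4\beta/(4\beta+1)+o(1)}$, and the pairwise estimator attains it.*

The competing method need not return splines, and it may know $\beta$, $\sigma$ and the distribution of the warping functions. The theorem covers, for example, any Procrustes or likelihood iteration whose initialization and iterations together take polynomial time.

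Two limits of the result should be noted. It is a minimax statement, and the difficult shapes depend on $m$. Also, we do not determine the exact polynomial-time exponent for $\alpha>2/(12\beta+3)$.

### 3.2. A model with random lags

All lower bounds use the following submodel, in which $Z=0$. Let $\psi$ be the multiple of $\{t(1-t)\}^\beta1_{[0,1]}(t)$ with $\int\psi^2=1$. Take $\lambda>0$ and integers $J,L$ with

$$L\to\infty,\qquad J=o(L),\qquad L=o(m). \tag{5}$$

Put $b=\lfloor m/(12L)\rfloor$, $w=b/m$ and $t_*=\lceil m/3\rceil/m$. For an integer $l$, cell $l$ is the interval $(t_*+(l-1)w,\,t_*+lw]$. It carries the bump $\psi_l(t)=\psi\{(t-t_*)/w-l+1\}$. Define

$$S^2=\sum_{j=1}^b\psi(j/b)^2,\qquad A=\sigma\lambda^{1/2}/S.$$

Since $S^2/b\to1$, we have $w\asymp1/L$ and $A^2\asymp\lambda L/m$.

Draw $\theta\sim N(0,I_L)$ and, independently, lags $s_1,\dots,s_n$ that are independent and uniform on $\{1,\dots,J\}$. With $\bar s=(J+1)/2$, set

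$$\mu(t)=A\sum_{l=1}^L\theta_l\psi_l(t-\bar sw),\qquad h_i(a_j)=a_j+(s_i-\bar s)w,\quad j=1,\dots,p.$$

By (5), Assumption 3 holds for large $m$. The support of $\mu$ lies in $[1/3,2/3]\subseteq[a_1,a_p]$, where each $h_i$ is a translation. Hence $f_i=A\sum_l\theta_l\psi_{l+s_i}$.

Let $z_{il}=(\sigma S)^{-1}\sum_j\psi_l(t_j)y_{ij}$, for $l=1,\dots,L+J$. Then

$$z_i=\lambda^{1/2}R_{s_i}\theta+\xi_i,\qquad i=1,\dots,n, \tag{6}$$

where the $\xi_i$ are independent standard normal vectors, and $R_s:\mathbb R^L\to\mathbb R^{L+J}$ places its argument in coordinates $s+1,\dots,s+L$. The component of the data orthogonal to these sampled bumps is independent Gaussian noise. Thus the $y_{ij}$ can be simulated from $z=(z_1,\dots,z_n)$ in polynomial time.

For estimates $\hat\tau_{ik}$ of the relative lags, write

$$\mathcal E=\frac1{n(n-1)}\sum_{i\ne k}\mathrm{pr}(\hat\tau_{ik}\ne s_i-s_k).$$

### 3.3. From graphs to curves

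We associate curve $i$ with part $V_i$ and give each vertex a lag. The task is to simulate (6), with the lags of the clique vertices, without knowing those vertices.

We never generate $\theta$. Given the lags and the earlier curves, the mean of $z_i$ is proportional to $\sum_{k<i}R_{s_i}R_{s_k}^{\top}z_k$, and each term involves only two lags. We form this term for every pair of candidate vertices, multiply it by a Gaussian weight derived from the corresponding edge, and add the results. Only clique edges have weights with nonzero mean, so the sum has the required mean. If the differences between candidate lags rarely coincide, its covariance is small enough to be absorbed into the measurement error.

The use of planted cliques for statistical lower bounds follows Berthet & Rigollet (2013). The conversion of edges into Gaussian variables is adapted from Ma & Wu (2015). Applying a contraction and adding noise to restore the covariance is a device of Brennan & Bresler (2020). The new step is to build the contraction from the curves already generated, so that it reproduces the predictive distribution of the next curve.

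Each curve must absorb up to $nK^2$ weights, slightly more than $n^3$, in about $L$ coordinates. This is the source of the restriction on $\alpha$.

## 4. APPLICATIONS

### 4.1. Twice differentiable curves

Tang & Müller (2008) work with $\beta=2$. Their bound on the pairwise warping functions corresponds to a squared misalignment of order $m^{-2/5}$. Under Assumptions 1–3 with $\delta^2=O(1/m)$, and ignoring logarithms, the pairwise estimator (4) achieves $m^{-8/9}$. The joint estimator achieves $n^{-4/9}m^{-8/9}+m^{-1}$.

Under Assumption 4, no positive power of the factor $n^{-4/9}$ can be gained in polynomial time when $0<\alpha<2/27$. The whole factor remains unattainable for $\alpha<2/17$.

### 4.2. Multireference alignment

In multireference alignment, (6) holds in $\mathbb R^L$, with $R_s$ the cyclic shift by $s$ and the $s_i$ uniform modulo $L$. We keep $\theta\sim N(0,I_L)$ and interpret $\mathcal E$ modulo $L$. This is the model of Romanov et al. (2021), with noise variance $1/\lambda$. We call it the cyclic model.

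**Theorem 3.** *In the cyclic model, let $\lambda=L^{-\gamma}$ with $\gamma>0$, and let $L\to\infty$ with $\log n/\log L\to\alpha\in(0,1/2)$.*

*(i) If $\gamma<1/2$, maximizing the cross-correlation of each pair gives $\mathcal E\to0$.*

*(ii) If $\gamma<(1+\alpha)/2$, joint least squares gives $\mathcal E\to0$.*

*(iii) If $\gamma>\max(1,3\alpha)/2$ and Assumption 4 holds, every polynomial-time procedure has $\liminf\mathcal E>0$.*

The scaling in (i) was noted by Romanov et al. (2021, §4). Under Assumption 4 and for $\alpha\le1/3$, part (iii) shows that it is the threshold for all polynomial-time procedures, although by (ii) it is not the statistical threshold.

## APPENDIX

### Auxiliary results and proofs

Norms of vectors are Euclidean, and norms of matrices are operator norms.

**Lemma A1.** *Let $y=F+\sigma\xi$, where $F$ is a fixed vector and $\xi$ is standard normal. Let $\Pi_u$, $u\in U$, be finitely many orthogonal projections of the same rank $D$. Put $d(u)=\|F-\Pi_uF\|$ and $x=\log(4|U|)$. If $\hat u$ minimizes $\|y-\Pi_uy\|$, then*

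$$E\{d(\hat u)^2\}\le3\min_ud(u)^2+C\sigma^2\{x+(Dx)^{1/2}\}.$$

*Proof.* We have

$$\|y-\Pi_uy\|^2=d(u)^2+2\sigma\langle F-\Pi_uF,\xi\rangle+\sigma^2\|\xi\|^2-\sigma^2\|\Pi_u\xi\|^2.$$

Let $t>0$ and $x'=x+t$. By the normal tail bound and the chi-squared bounds of Laurent & Massart (2000, Lemma 1), with probability at least $1-e^{-t}$ the inequalities

$$|\langle F-\Pi_uF,\xi\rangle|\le d(u)(2x')^{1/2},\qquad \big|\|\Pi_u\xi\|^2-D\big|\le2(Dx')^{1/2}+2x'$$

hold for all $u$. Compare $\hat u$ with any $u$, using $2\sigma d(2x')^{1/2}\le d^2/2+4\sigma^2x'$. The terms $\sigma^2D$ cancel, leaving

$$d(\hat u)^2\le3d(u)^2+24\sigma^2x'+8\sigma^2(Dx')^{1/2}.$$

Integration over $t$ gives the result. ∎

**Lemma A2.** *Under Assumptions 1–3 and for large $m$, the solution of (3) for $q\ge2$ curves satisfies*

$$\frac1{q(q-1)}\sum_{i\ne k}E\int_0^1(f_i\circ\hat u_i\circ\hat u_k^{-1}-f_k)^2\le C\{r(q,m)+\delta^2\}.$$

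*Proof.* Since $N\le Cm^{1/2}$, the image under any $u_i\in\mathcal W_m$ of an interval defining $\mathcal S_N$ contains between $\beta$ and $Cm/N$ design points. For each $u\in\mathcal W_m^q$, the vectors $[\nu\{u_i^{-1}(t_j)\}]_{ij}$, $\nu\in\mathcal S_N$, therefore form a space of dimension exactly $\beta N$.

Rounding the values $h_i(a_j)$ gives $u_i\in\mathcal W_m$ with $\sup|h_i^{-1}-u_i^{-1}|\le\omega/m$. Assumption 2 gives $|\mu(s)-\mu(t)|^2\le M^2|s-t|$. On each interval defining $\mathcal S_N$, the Taylor polynomial of $\mu$ of degree $\beta-1$ has squared error at most $N^{1-2\beta}$ times the integral of $\{\mu^{(\beta)}\}^2$ over that interval. The resulting $\nu^*\in\mathcal S_N$ thus satisfies

$$\frac1m\sum_j[f_i(t_j)-\nu^*\{u_i^{-1}(t_j)\}]^2\le C(N^{-2\beta}+m^{-1}).$$

Apply Lemma A1 conditionally on the $h_i$ and $Z_i$, with $F_{ij}=X_i\{h_i^{-1}(t_j)\}$, $D=\beta N$ and $x\le Cq\log m$. Note that $E\{F_{ij}-f_i(t_j)\}^2\le\delta^2$. We obtain a random $\nu\in\mathcal S_N$ for which $P_i=\nu\circ\hat u_i^{-1}$ satisfies

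$$\frac1{qm}\sum_{i,j}E\{f_i(t_j)-P_i(t_j)\}^2\le C\left\{N^{-2\beta}+\frac{\log m}m+\frac1m\Big(\frac{N\log m}q\Big)^{1/2}+\delta^2\right\}. \tag{A1}$$

By the choice of $N$, the right-hand side is at most $C\{r(q,m)+\delta^2\}$.

Because $p+1$ divides $N$, the function $P_i$ is a polynomial of degree less than $\beta$ on each image interval. For $t$ in such an interval, express $P_i(t)$ by Lagrange interpolation from the $\beta$ nearest design points in that interval. These points are consecutive and lie within $\beta/m$ of $t$. The weights are therefore bounded, and they sum to one. Since $|f_i(t)-f_i(t_j)|^2\le C/m$ at these points, integration gives

$$\int_0^1(f_i-P_i)^2\le\frac Cm\sum_j\{f_i(t_j)-P_i(t_j)\}^2+\frac Cm. \tag{A2}$$

Finally, $g=\hat u_i\circ\hat u_k^{-1}$ has slopes at least $1/(4\omega^2)$ and satisfies $P_i\circ g=P_k$. Hence

$$\int(f_i\circ g-f_k)^2\le8\omega^2\int(f_i-P_i)^2+2\int(f_k-P_k)^2.$$

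Average over pairs and use (A1) and (A2). ∎

**Lemma A3.** *There is $c_0>0$ with the following property. Suppose that (5) holds, $n\lambda\le1$ and $\lambda L^{2\beta+1}\le c_0m$. Then every registration method yields lag estimates in model (6) with*

$$\mathcal E\le\frac{Cm\mathcal R}{\lambda L}+o(1).$$

*These estimates are computable in polynomial time if the method is.*

*Proof.* Simulate the $y_{ij}$ from $z$ and run the method. The sum of integrals in Assumption 2 is at most $CA^2L^{2\beta-1}\|\theta\|^2$. If $c_0$ is small enough, that assumption holds whenever $\|\theta\|^2\le4L$. We always have $\Delta\le4\sup\mu^2\le CA^2\|\theta\|^2$. Averaging over $\theta$ gives

$$E(\Delta)\le\mathcal R+CA^2E(\|\theta\|^21_{\{\|\theta\|^2>4L\}})=\mathcal R+o(A^2). \tag{A3}$$

Draw $T$ independently from the density $\sum_{l=J+1}^L\psi_l^2/\{(L-J)w\}$. Let $\hat\tau_{ik}$ be the index of the cell containing $\hat g_{ik}(T)$ minus the index of the cell containing $T$.

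Condition on the data, the lags and any randomness used by the method. Since $R_s^\top R_s=I_L$, the coordinates of $\theta$ are then independent, each with variance $(1+n\lambda)^{-1}\ge1/2$.

Let $t$ lie in cell $l$, where $J<l\le L$, so that $f_k(t)=A\theta_{l-s_k}\psi_l(t)$. Suppose that $\hat g_{ik}(t)$ lies in a cell $l'$ with $l'-l\ne s_i-s_k$. Then $f_i\{\hat g_{ik}(t)\}$ is either zero or a fixed multiple of a different coordinate of $\theta$. The conditional mean of $[f_i\{\hat g_{ik}(t)\}-f_k(t)]^2$ is consequently at least $A^2\psi_l(t)^2/2$.

Integrating over $t$ and averaging over pairs, we find

$$E(\Delta)\ge A^2(L-J)w\,\mathcal E/2\ge cA^2\mathcal E.$$

Combine this with (A3) and $A^2\asymp\lambda L/m$. ∎

**Lemma A4.** *Fix $\eta>0$ and let $K=\lceil n^{1+\eta}\rceil$. Suppose that $n\to\infty$, that $L$ is bounded by a fixed power of $n$, and that*

$$n^{2+3\eta}\le J\le L,\qquad\lambda^2(L+nK^2)(\log n)^4\le1,\qquad nJ\lambda^2\to0. \tag{A4}$$

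*There is a randomized polynomial-time algorithm that maps the graph of §3.1 to vectors $z_1,\dots,z_n$ and labels $\pi(v)\in\{1,\dots,J\}$, distinct within each part, with the following property. Under $H_1$, with $s_i=\pi(v_i^*)$, the law of $(s,z)$ is within $o(1)$ in total variation of its law in model (6).*

*The same holds for the cyclic model with $J=L$, and there the last condition in (A4) is not needed.*

*Proof.* We condition throughout on $v_1^*,\dots,v_n^*$. The algorithm does not use these vertices.

*Step 1: edge weights.* Let $\kappa=1/\log n$, let $\phi$ be the standard normal density, and put

$$\chi(x)=(e^{\kappa x-\kappa^2/2}-1)\,1_{\{|x-\kappa/2|\le(\log2)/\kappa\}}.$$

Then $|\chi|\le1$. The interval in the indicator is symmetric about $\kappa/2$, so it has the same probability under $N(0,1)$ and $N(\kappa,1)$. Thus $\int\chi\phi=0$.

Independently for each pair of vertices in different parts, draw a weight from the density $(1+\chi)\phi$ if the pair is an edge, and from $(1-\chi)\phi$ otherwise. The weights are independent, and those of pairs not contained in the clique are exactly $N(0,1)$. For a clique pair, the density equals $\phi(x-\kappa)$ on the interval above, whose complement has probability $O\{\exp(-c\log^2n)\}$. At a total variation cost of $o(1)$, we may assume that all clique weights are exactly $N(\kappa,1)$.

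*Step 2: labels.* Label each part by an independent, uniformly random injection into $\{1,\dots,J\}$. The $s_i$ are then independent and uniform.

Fix $i\ne k$ and a difference $\tau$, and condition on the labels in $V_k$. A vertex $v\in V_i$ satisfies $\pi(v)-\pi(v')=\tau$ for at most one $v'\in V_k$, and only if $\pi(v)$ falls in a given set of at most $K$ values. The probability of at least $q_0$ such pairs is therefore at most $K^{q_0}(K/J)^{q_0}\le(4n^{-\eta})^{q_0}$.

There are at most $2n^2J$ choices of $(i,k,\tau)$. For a large enough fixed $q_0$, with probability tending to one, no difference occurs more than $q_0$ times between any two parts. We condition on labels with this property. All subsequent bounds are uniform over such labels.

*Step 3: sequential construction.* Suppose that $z_1,\dots,z_{i-1}$ have been generated. Let $B_i$ be the matrix with columns

$$R_{\pi(v)}R_{\pi(v')}^\top z_k,\qquad v\in V_i,\quad v'\in V_k,\quad k<i,$$

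and let $G_i$ be the vector of weights of the corresponding pairs $(v,v')$. Put

$$\lambda_i=\frac{\lambda}{1+(i-1)\lambda},\qquad \Gamma_i=\frac{\lambda_i}{\kappa}B_i.$$

If $\|\Gamma_i\|>1$, stop and return zero vectors. Otherwise set

$$z_i=\Gamma_iG_i+\zeta_i,\qquad\zeta_i\sim N\{0,(1+\lambda_i)I-\Gamma_i\Gamma_i^\top\},$$

where $\zeta_i$ is drawn with fresh randomness. For $i=1$, the terms involving $\Gamma_i$ are absent.

The earlier vectors use only weights among $V_1,\dots,V_{i-1}$, so they are independent of $G_i$. The vector $G_i$ has identity covariance. Its mean is $\kappa$ at the pairs $(v_i^*,v_k^*)$ and zero elsewhere. Unless the algorithm stops, it follows that

$$z_i\mid z_1,\dots,z_{i-1}\ \sim\ N\Big\{\lambda_iR_{s_i}\sum_{k<i}R_{s_k}^\top z_k,\ (1+\lambda_i)I\Big\}. \tag{A5}$$

Let $\mathbb P_s'$ be the law defined by (A5) without stopping, and let $\mathbb P_s$ be the law of $z$ given $s$ in (6).

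In model (6), given $s$ and $z_1,\dots,z_{i-1}$, the vector $\lambda^{1/2}\theta$ is normal with mean $\lambda_i\sum_{k<i}R_{s_k}^\top z_k$ and covariance $\lambda_iI_L$. Under $\mathbb P_s$, the conditional law of $z_i$ is thus normal, with the same mean as in (A5) and covariance $I+\lambda_iR_{s_i}R_{s_i}^\top$.

In the cyclic model this shows that $\mathbb P_s=\mathbb P_s'$. Otherwise, the two covariance matrices are diagonal and differ in exactly $J$ entries. The chain rule for Kullback–Leibler divergence gives

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_s')=\frac J2\sum_{i=1}^n\Big\{\frac1{1+\lambda_i}-1+\log(1+\lambda_i)\Big\}\le\frac{nJ\lambda^2}4\to0.$$

By Pinsker's inequality, the two laws are within $o(1)$ in total variation.

*Step 4: the algorithm rarely stops.* We use the following bound (Tropp, 2012, Theorem 1.5). If a $d_1\times d_2$ matrix $B$ has jointly normal, centred entries, and $v_B=\max\{\|E(BB^\top)\|,\|E(B^\top B)\|\}$, then

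$$\mathrm{pr}(\|B\|\ge x)\le(d_1+d_2)\exp\{-x^2/(2v_B)\}. \tag{A6}$$

First suppose that $z$ is standard normal. Each column of $B_i$ has covariance $R_{\pi(v)}R_{\pi(v)}^\top$, so $\|E(B_iB_i^\top)\|\le nK^2$.

Coordinate $l$ of the column indexed by $(v,v')$, with $v'\in V_k$, is either zero or coordinate $l-\pi(v)+\pi(v')$ of $z_k$. Two columns therefore have expected inner product zero unless they share both the part $k$ and the label difference. In that case the expected inner product lies in $[0,L]$. By Step 2, the row sums of $E(B_i^\top B_i)$, and hence its norm, are at most $q_0L$.

Under $\mathbb P_s$, the vector $z$ is centred normal with covariance at most $(1+n\lambda)I\le2I$, by (A4). The matrix $B_i$ is linear in $z$. For fixed vectors $e$ and $e'$, both $\|B_ie\|^2$ and $\|B_i^\top e'\|^2$ are nonnegative quadratic forms in $z$. Their means are thus at most twice those in the standard normal case, and $v_{B_i}\le2q_0(L+nK^2)$.

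The event $\|\Gamma_i\|>1$ implies $\|B_i\|>\kappa/\lambda$. By (A4), $(\kappa/\lambda)^2\ge(L+nK^2)\log^2n$. Applying (A6) gives

$$\mathbb P_s\Big(\max_i\|\Gamma_i\|>1\Big)\le n(2L+nK^2)\exp\{-(\log n)^2/(4q_0)\}\to0.$$

By Step 3, this event also has probability $o(1)$ under $\mathbb P_s'$. The output can be coupled with a draw from $\mathbb P_s'$ so that the two agree outside this event. Its law is therefore within $o(1)$ of $\mathbb P_s$. Averaging over the labels and clique vertices completes the proof. In the cyclic case, all differences and coordinates are read modulo $L$. ∎

**Lemma A5.** *Under the conditions of Lemma A4, a polynomial-time procedure that estimates the relative lags from $z$ yields a polynomial-time test of $H_0$ against $H_1$ with type II error at most $10\mathcal E+o(1)$. The test can reject only on a set of graphs that depends on $n$ and $K$ alone and has probability $o(1)$ under $H_0$.*

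*Proof.* Apply the procedure to the vectors produced by Lemma A4. For each $k$ and each $v\in V_k$, form the set consisting of $v$ and every $v'\in V_i$, $i\ne k$, with $\pi(v')=\pi(v)+\hat\tau_{ik}$. This set contains at most one vertex from each part. Reject $H_0$ if one of these $nK$ sets spans at least $3n(n-1)/8$ edges.

Rejection implies that some set with exactly one vertex from each part spans that many edges. Under $H_0$, Hoeffding's inequality bounds the probability of this event by $K^n\exp\{-n(n-1)/16\}$, which tends to zero.

Under $H_1$, Lemma A4 and Markov's inequality show that at most a tenth of the $\hat\tau_{ik}$ are wrong, with probability at least $1-10\mathcal E-o(1)$. In that case, for some $k$, at least $0.9(n-1)$ of the $\hat\tau_{ik}$ are correct. The set formed from $v_k^*$ then contains at least $0.9n$ clique vertices, and for large $n$ the test rejects. ∎

**Proof of Theorem 1.** Part (ii) is Lemma A2 with $q=n$.

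For (iii), equation (4) gives $\hat g_{ik}=\tilde g_i\circ\tilde g_k^{-1}$. The slopes of $\tilde g_k$ are at most $4\omega^2$, so

$$\int(f_i\circ\hat g_{ik}-f_k)^2\le8\omega^2\left\{\int(f_i\circ\tilde g_i-f_1)^2+\int(f_k\circ\tilde g_k-f_1)^2\right\}.$$

Now apply Lemma A2 with $q=2$.

For (i), we first show that $\mathcal R\ge c(\log m)/m$ for every $n$. In §3.2, replace $\theta$ by $(1,0,\dots,0)^\top$. Take $L=\lfloor m^{1/(4\beta)}\rfloor$, $J=\lfloor L^{1/2}\rfloor$ and $\lambda=c_1\log m$. Assumption 2 holds for large $m$, because $A^2L^{2\beta-1}\to0$.

Given all lags except $s_i$, draw $T$ from the density $\psi_{1+s_k}^2/w$. Estimate $1+s_i$ by the index of the cell containing $\hat g_{ik}(T)$. The mutual information between $s_i$ and the data is at most $\lambda/2$, while $\log J\ge c\log m$. For small $c_1$, Fano's inequality shows that the estimate is wrong with probability at least $1/2$. When it is wrong, $f_i\{\hat g_{ik}(T)\}=0$. Hence $E(\Delta)\ge A^2w/2\ge c(\log m)/m$.

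The first term of $r(n,m)$ exceeds the second only if $n\log m\le(m/\log m)^{1/(2\beta)}$. In that case, use the Gaussian $\theta$ with

$$L=\lceil(nm^2/\log m)^{1/(4\beta+1)}\rceil,\qquad J=\lfloor L^{1/2}\rfloor,\qquad\lambda=c_2\{\log m/(nL)\}^{1/2}.$$

Then $n\log m\le L\le Cm^{1/2}$, $n\lambda\le c_2$ and $\lambda L^{2\beta+1}\le Cc_2m$. Lemma A3 therefore applies for small $c_2$.

The covariance matrix of $\mathbb P_s$ has $L$ eigenvalues equal to $1+n\lambda$ and all others equal to one. Its divergence from the standard normal law is $L\{n\lambda-\log(1+n\lambda)\}/2$. Let $\mathbb Q$ be the law obtained by replacing $z_i$ with an independent standard normal vector; it does not depend on $s_i$. Subtracting the corresponding divergence for $n-1$ curves gives

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb Q)=\frac L2\Big\{\lambda+\log\Big(1-\frac\lambda{1+n\lambda}\Big)\Big\}\le\frac{Ln\lambda^2}2=\frac{c_2^2\log m}2.$$

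This bounds the mutual information between $s_i$ and $z$, given the other lags. For small $c_2$, Fano's inequality applied to the estimate $\hat\tau_{ik}+s_k$ gives $\mathcal E\ge1/2$. By Lemma A3,

$$\mathcal R\ge c\lambda L/m\ge c\{\log m/(nm^2)\}^{2\beta/(4\beta+1)}.\qquad∎$$

**Proof of Theorem 2.** Fix a small rational $\eta>0$. Put $K=\lceil n^{1+\eta}\rceil$, $J=\lceil n^{2+3\eta}\rceil$ and

$$Q=\max\{m^{2/(4\beta+1)},nJ\},\qquad L=\lceil(mQ^{1/2})^{1/(2\beta+1)}\rceil,\qquad\lambda=(3Q)^{-1/2}(\log n)^{-2}.$$

Since $Q\ge m^{2/(4\beta+1)}$, we have $L\le Q+1$. Since $\alpha<2/9$, we have $Q=o(m)$ for small $\eta$. The condition $\alpha<2/(8\beta+1)$ is equivalent to $2\alpha<(1+3\alpha/2)/(2\beta+1)$. As $L\ge(mn^{3/2})^{1/(2\beta+1)}$, it gives $J=o(L)$ for small $\eta$. Thus (5) holds.

For large $n$, we have $nK^2\le nJ\le Q$, which yields (A4) and $n\lambda\le1$. Because $\alpha>0$, $L$ is bounded by a power of $n$. Finally, $\lambda L^{2\beta+1}\le Cm/(\log n)^2$. Lemmas A3–A5 therefore apply.

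Suppose that a polynomial-time method has $m\mathcal R/(\lambda L)\to0$ along a subsequence. By Lemma A3, $\mathcal E\to0$ along that subsequence. Given a graph with $n$ parts, run the test of Lemma A5 for every $m\le n^{\lceil2/\alpha\rceil}$ for which the construction is defined, and reject if any run rejects. This takes time polynomial in $n$.

By the last assertion of Lemma A5, the type I error tends to zero regardless of the number of runs. Along the subsequence, the runs eventually include the relevant $m$, so the type II error also tends to zero. This contradicts Assumption 4. Hence $\liminf m\mathcal R/(\lambda L)>0$, that is,

$$\liminf\ (mQ^{1/2})^{2\beta/(2\beta+1)}(\log n)^2\,\mathcal R>0. \tag{A7}$$

In case (i), choose $\eta$ so that also $3\alpha(1+\eta)<2/(4\beta+1)$. Then eventually $Q=m^{2/(4\beta+1)}$, and (A7) is the stated bound. In case (ii), $\log Q/\log m\to3\alpha(1+\eta)$. Take logarithms in (A7) and let $\eta\downarrow0$. ∎

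**Proof of Corollary 1.** Since $\alpha<1/(2\beta)$, the first term of $r(n,m)$ dominates, and Theorem 1 gives the risk of the joint estimator. Its exponent $2\beta(2+\alpha)/(4\beta+1)$ exceeds $4\beta/(4\beta+1)$. It exceeds $\beta(2+3\alpha)/(2\beta+1)$ exactly when $\alpha<2/(8\beta+1)$. Theorem 2 therefore gives the polynomial gap. The last statement combines Theorems 1(iii) and 2(i). ∎

**Proof of Theorem 3.** Condition on $\theta$ and $s$, and apply Lemma A1 to the spaces $\{(R_{u_1}x,\dots,R_{u_n}x):x\in\mathbb R^L\}$. These have dimension $L$ and are indexed by $L^n$ vectors $u$. Here $d(s)=0$ and

$$d(u)^2=\frac\lambda{2n}\sum_{i,k}\|R_{s_i-u_i}\theta-R_{s_k-u_k}\theta\|^2.$$

By Romanov et al. (2021, Lemma 4.1), $\|\theta\|^2/L\to1$ and $\max_{\tau\ne0}|\langle\theta,R_\tau\theta\rangle|/L\to0$ in probability. With probability tending to one, every pair with $u_i-u_k\ne s_i-s_k$ thus contributes at least $L$ to the sum, simultaneously for all $u$. The estimates $\hat\tau_{ik}=\hat u_i-\hat u_k$ consequently satisfy

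$$\mathcal E\le C\,\frac{\log L+(L\log L/n)^{1/2}}{\lambda L}+o(1).$$

This proves (ii). For two vectors, least squares maximizes the cross-correlation, so the same bound with $n=2$ proves (i).

For (iii), choose $\eta>0$ with $\alpha(2+3\eta)<1$ and $\alpha(3+2\eta)<2\gamma$. Since also $2\gamma>1$, the conditions of Lemma A4 for the cyclic model hold for large $L$. Suppose that $\mathcal E\to0$ along a subsequence. As in the proof of Theorem 2, running the test of Lemma A5 for every admissible $L\le n^{\lceil2/\alpha\rceil}$ contradicts Assumption 4. ∎
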